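\documentclass[journal,letterpaper,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bn}{\bs{n}}
\newcommand{\by}{\bs{y}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bc}{\bs{c}}
\newcommand{\be}{\bs{e}}
\newcommand{\bomega}{\bs{\omega}}
\newcommand{\blambda}{\bs{\lambda}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sigmae}{\sigma_\text{e}}
\newcommand{\PB}{P_\text{B}}
\newcommand{\PF}{P_\text{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Optimal Sampling Lattices Between the \\ Packing and Covering Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a process whose spectrum is constant on a ball is sampled on a lattice and reconstructed by the best linear interpolator, sphere packing and sphere covering select the best lattice at two threshold rates. We ask whether one of these two lattices is always optimal in between, and show that the answer is no. In three dimensions, all optimal lattices are determined at every rate from $1.58$ times the bandwidth up to the Nyquist rate. As this ratio decreases, the optimal sampling lattice is body-centered cubic down to about $1.589$. It then jumps to a face-centered cubic lattice compressed along one axis by a rate-dependent factor, and the compression disappears at $4^{1/3}$. This proves the lattice case of a conjecture of Bezdek and L\'angi on soft ball packings. Between the covering threshold and $1.58$, only local optimality of the face-centered cubic lattice is proved. We also find a third threshold, in closed form, at which $D_4$ and $E_8$ change from locally best to locally worst sampling lattices.
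\end{abstract}

\section{Introduction}

An isotropically bandlimited signal can be recovered from its samples on a lattice when the spectral replicas form a sphere packing \cite{petersen62}. For lower rates, Agrell and Cs\'ebfalvi \cite{agrell18} expressed the error variance for a constant spectrum as the fraction of a ball that lies outside the Voronoi cell of the dual lattice. They derived a lower bound, which is attained exactly when the replicas form a packing or a covering. This gives two threshold rates. In three dimensions, they are $1.78$ and $1.42$ times the bandwidth, and the corresponding optimal sampling lattices are the body-centered cubic (BCC) and face-centered cubic (FCC) lattices, resp.

Less is known between the thresholds. In the plane, the hexagonal lattice is always optimal, by the moment theorem of Fejes T\'oth \cite{fejestoth}. In three dimensions, the cubic lattices were compared numerically in \cite{vad14,agrell18}, and the BCC and FCC curves cross at the normalized rate $1.59$. Iglesias-Ham \emph{et al.} \cite{iglesias14} studied an equivalent problem in a one-parameter family of lattices. They found numerical evidence that BCC or FCC is always best in that family, and asked about more general families. Bezdek and L\'angi \cite{bezdek23} considered overlapping balls with disjoint cores. They proved that the FCC arrangement locally maximizes the covered fraction of space among lattices, and conjectured that it is globally optimal when the overlap is small. Barnes and Sloane \cite{barnes83} solved the three-dimensional lattice quantizer problem, which concerns an integral of the error over all bandwidths and does not identify the optimum at any one of them.

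In this paper, we minimize the error over all three-dimensional lattices at every normalized rate from $1.58$ to the Nyquist rate. This range contains the crossover, and there, neither cubic lattice is optimal. A continuum of tetragonal lattices, which lie outside the family in \cite{iglesias14}, takes over in a short interval. We are not aware of an earlier determination of the optimal lattice at any specified rate strictly between the thresholds in a dimension above two.

We also compute the second variation of the error in every dimension $d\ge3$. It gives the exact rates at which $D_4$ and $E_8$ cease to be locally optimal, as well as intervals of local optimality for FCC sampling and for the Leech lattice. The only related results for $D_4$ and $E_8$ at low rates that we know of concern the covering radius itself \cite{schurmann05,dutour12}.

\section{Definitions and problem statement}

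A stationary process on $\R^d$ has a spectrum that is constant on $\Delta \triangleq \{\bomega : \|\bomega\|\le\omega_0\}$ and zero elsewhere. Its variance is $\sigma^2$. Let $\Lambda$ be the dual of the sampling lattice, scaled by $2\pi$, and let $\Omega$ be the Voronoi cell of $\Lambda$. The sampling rate is $r \triangleq V^{1/d}$, where $V\triangleq\vol\Omega$. By \cite[Th.~1]{agrell18}, the average error variance of the best linear interpolator is
\begin{equation}\label{eq:error}
\sigmae^2=\sigma^2\frac{W(\Lambda)}{\vol\Delta},\qquad W(\Lambda)\triangleq\vol(\Delta\setminus\Omega).
\end{equation}
We call $\Lambda$ \emph{optimal} if it minimizes $W$ among all lattices with the same $V$. Local extrema are understood with the same constraint, and isometric lattices are identified.

From here on, lattice names refer to the frequency-domain lattice $\Lambda$. To obtain the sampling lattice, BCC and FCC should be interchanged, whereas $D_4$, $E_8$, and the Leech lattice are similar to their duals.

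For a nonzero $\blambda\in\Lambda$, we call $\rho_\blambda\triangleq\|\blambda\|/2$ its \emph{half-length} and write $\bn\triangleq\blambda/\|\blambda\|$. Points of the bisecting hyperplane are written $\bomega=\rho_\blambda\bn+\by$ with $\by\perp\bn$. We use the following classical facts \cite{conway92}, \cite[Ch.~21]{conway99}.
\begin{itemize}
\item A vector $\blambda$ defines a facet $F_\blambda$ of $\Omega$ if and only if the closed ball with diameter $[\bs{0},\blambda]$ contains no third lattice point. The facet is symmetric under $\by\mapsto-\by$.
\item Each class of $\Lambda/2\Lambda$ contains at most one pair $\pm\blambda$ of facet vectors.
\item If $d=3$, then $\Lambda$ has generators $\bb_0,\ldots,\bb_3$ with sum zero such that every facet vector is, up to sign, one of the seven vectors $\bb_0,\ldots,\bb_3$ and $\bc_i\triangleq\bb_0+\bb_i$, $i=1,2,3$.
\end{itemize}

For a facet with $\rho_\blambda<\omega_0$, let $A_\blambda$ be the $(d-1)$-dimensional volume of $F_\blambda\cap\Delta$, and let $\Gamma_\blambda\triangleq F_\blambda\cap\partial\Delta$. On $\Gamma_\blambda$, the vector $\by$ has the constant length $\eta_\blambda\triangleq(\omega_0^2-\rho_\blambda^2)^{1/2}$.

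\section{Variation of the reconstruction error}

Up to rotation, the lattices near $\Lambda$ with the same $V$ are $e^{\bH}\Lambda$, where $\bH$ is a small symmetric matrix with zero trace. The first formula below is a lattice version of Csik\'os's formula for the volume of a union of moving balls \cite{csikos98}. Second variations of the related quantization error at the BCC lattice were computed in \cite{luo26,aydin26}.

\begin{theorem}\label{th:variation}
Let $d\ge3$, let $\bH$ be symmetric with zero trace, and let primes denote derivatives of $W(e^{\epsilon\bH}\Lambda)$ at $\epsilon=0$. Put $a_\blambda\triangleq\bn^T\bH\bn$. On lattices with fixed $V$, the function $W$ is continuously differentiable, and
\begin{equation}\label{eq:first}
W'=-\sum_\blambda\rho_\blambda A_\blambda a_\blambda .
\end{equation}
If $d\ge4$, or if no vector of $\Lambda$ has half-length $\omega_0$, then $W$ is twice continuously differentiable near $\Lambda$, and
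\begin{equation}\label{eq:second}
W''=\sum_\blambda\frac{\rho_\blambda}{\eta_\blambda}\int_{\Gamma_\blambda}\!
\big[\rho_\blambda^2a_\blambda^2+a_\blambda\by^T\bH\by-2(\bn^T\bH\by)^2\big].
\end{equation}
The sums run over the facet vectors with $\rho_\blambda<\omega_0$, and the integrals are with respect to surface measure.
\end{theorem}

\begin{IEEEproof}
Only finitely many bisecting hyperplanes meet $\Delta$. When one of them moves, $\vol(\Delta\cap\Omega)$ changes at a rate equal to the integral of its normal velocity over its intersection with $\Delta\cap\Omega$. This integral is continuous in all the hyperplanes, because distinct hyperplanes intersect in null sets. Hence $W$ is continuously differentiable.

Differentiating $\bomega^T\blambda=\|\blambda\|^2/2$ shows that the normal velocity is $\rho_\blambda a_\blambda-\bn^T\bH\by$. The last term is odd in $\by$ and integrates to zero, which proves \eqref{eq:first}. We may equally well reverse its sign, which turns the integrand into $\bn^T\bH\bomega$. Since the field $\bH\bomega$ has no divergence,
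\begin{equation}\label{eq:sphere}
W'=\frac{1}{\omega_0}\int_{\partial\Delta\cap\Omega}\bomega^T\bH\bomega .
\end{equation}

This holds at every lattice, and we repeat the argument on the sphere $\partial\Delta$. For $d\ge3$, distinct hyperplanes cut it in subspheres that intersect in null sets. The boundary piece $\Gamma_\blambda$ moves within the sphere at the normal velocity $(\omega_0/\eta_\blambda)(\rho_\blambda a_\blambda-\bn^T\bH\by)$. Its contribution is $O(\eta_\blambda^{d-3})$, so tangent hyperplanes do not affect continuity if $d\ge4$. On $\Gamma_\blambda$,
\[
\bomega^T\bH\bomega=\rho_\blambda^2a_\blambda+2\rho_\blambda\bn^T\bH\by+\by^T\bH\by .
\]
Multiplying by the velocity and discarding the terms that are odd in $\by$ gives \eqref{eq:second}.
\end{IEEEproof}

\section{Optimal lattices in three dimensions}\label{sec:three}

In this section, $d=3$ and, without loss of generality, $\omega_0=1$. Let $T(p,q)$ be the body-centered tetragonal lattice generated by
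\[
(2p,0,0),\qquad(0,2p,0),\qquad(p,p,q).
\]
It has $V=4p^2q$, and it is BCC if $q=p$ and FCC if $q=\sqrt2p$. In crystallography, this family is known as the Bain path. For $0<t\le2/\sqrt3$, let $T_t$ be the member with
\begin{equation}\label{eq:curve}
p=t\rho,\qquad q=\rho\sqrt{4-2t^2},\qquad \rho=\frac{\sqrt{3t+4}}{t+2}.
\end{equation}
Its cell volume is
\begin{equation}\label{eq:U}
U(t)\triangleq\frac{4t^2\sqrt{4-2t^2}\,(3t+4)^{3/2}}{(t+2)^3}.
\end{equation}
The endpoint $T_{2/\sqrt3}$ is the BCC lattice with $V=4$. Our main result is the following.

\begin{theorem}\label{th:main}
There is a number $t_*\in(1.144,1.145)$ such that $U$ is strictly decreasing on $[t_*,2/\sqrt3]$, the rate $r_*\triangleq U(t_*)^{1/3}$ lies in $(1.5889,1.5892)$, and the optimal lattices for $1.58\le r<2^{5/6}$ are precisely
\begin{enumerate}
\item BCC, if $1.58\le r\le4^{1/3}$;
\item $T_t$ with $t\in[t_*,2/\sqrt3)$ and $U(t)=r^3$, if $4^{1/3}<r\le r_*$;
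\item FCC, if $r_*\le r<2^{5/6}$.
\end{enumerate}
The optimum is thus unique, except at $r=r_*$.
\end{theorem}

We first show that the replicas of an optimal lattice overlap only in pairs. Next, we show that the lattice is tetragonal, which leaves a problem in one variable.

Put $E\triangleq3W/(2\pi)=2\sigmae^2/\sigma^2$ and
\[
\psi(\rho)\triangleq(1-\rho)_+^2(2+\rho),\qquad
P(\Lambda)\triangleq\frac12\sum_{\blambda\in\Lambda\setminus\{\bs0\}}\psi(\rho_\blambda),
\]
where $x_+\triangleq\max\{x,0\}$. The bisector of $\blambda$ cuts a cap of volume $\pi\psi(\rho_\blambda)/3$ from $\Delta$, and this cap lies in $\Delta+\blambda$. The union of the caps is $\Delta\setminus\Omega$. Therefore, for every nonzero $\blambda$,
\begin{equation}\label{eq:union}
\psi(\rho_\blambda)\le E\le P,
\end{equation}
and $E=P$ if no closed unit ball contains three lattice points.

Let $V\ge V_0\triangleq1.58^3$ and $s\triangleq(V/4)^{1/3}$. The values of $P$ for BCC and FCC are
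\begin{align}
\PB(V)&=4\psi(\sqrt3s/2)+3\psi(s),\label{eq:PB}\\
\PF(V)&=6\psi(2^{-1/6}s),\label{eq:PF}
\end{align}
and $\PB(V)\le\PB(V_0)<0.2183<\psi(0.7)$. By \eqref{eq:union}, a lattice with $E\le\PB(V)$ has
\begin{equation}\label{eq:short}
\rho_\blambda>0.7\quad\text{for all }\blambda\ne\bs0 .
\end{equation}
An optimal lattice hence exists, by Mahler's compactness theorem, and it satisfies \eqref{eq:short}.

\begin{lemma}\label{lem:pairs}
If $V\ge V_0$ and $\Lambda$ is optimal, then no closed unit ball contains three points of $\Lambda$.
\end{lemma}

\begin{IEEEproof}
Suppose that there are three such points. They are not collinear, by \eqref{eq:short}. After a translation and a rotation, they lie in the horizontal plane $z=0$. A triangle in a unit disk has area at most $3\sqrt3/4$, so the planar lattice $\Lambda_0\triangleq\Lambda\cap\{z=0\}$ has cell area $\alpha\le\alpha_0\triangleq3\sqrt3/2$. The horizontal layers of $\Lambda$ are at distance $h=V/\alpha>1.51$ from each other.

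Consider first the slab $|z|\le0.51$. Its distance to the other layers exceeds $1$. Within the intersection of $\Delta$ and the slab, $\Omega$ therefore coincides with the vertical prism over the Voronoi cell of $\Lambda_0$. Let $\ell(\theta)$ be the radial function of that planar cell, put
\[
\zeta\triangleq\sqrt{(1-\ell^2)_+},\qquad m\triangleq\min\{\zeta,0.51\},
\]
and let $\langle\cdot\rangle$ denote the mean over $\theta$. Then
\begin{equation}\label{eq:zeta}
\langle\zeta^2\rangle\ge1-\langle\ell^2\rangle=1-\alpha/\pi>0 .
\end{equation}
In direction $\theta$, the wall of the prism lies in both $\Delta$ and the slab for $|z|<m$. Integration in cylindrical coordinates shows that the slab contributes $\langle3\zeta^2m-m^3\rangle$ to $E$. It also shows that the horizontal facet vectors satisfy
\begin{equation}\label{eq:wall}
\sum\rho_\blambda A_\blambda\ge\int_0^{2\pi}2m\ell^2\,d\theta=4\pi\langle(1-\zeta^2)m\rangle .
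\end{equation}

The remaining facet vectors with $\rho_\blambda<1$ have height $\pm h$. They lie in four classes of $\Lambda/2\Lambda$ and thus form at most four pairs. Let pair $j$ have half-length $\rho_j\ge h/2$ and $A_\blambda=\phi_j\pi(1-\rho_j^2)$, where $0\le\phi_j\le1$. By optimality, \eqref{eq:first} vanishes for $\bH=\operatorname{diag}(1,1,-2)$. With \eqref{eq:wall} and $\gamma\triangleq3h^2/4$, this gives
\begin{equation}\label{eq:balance}
2\langle(1-\zeta^2)m\rangle\le\sum_j\phi_j\,g(\rho_j),
\end{equation}
where $g(\rho)\triangleq(1-\rho^2)(\gamma/\rho-\rho)$. The left-hand side is positive, so the sum is not empty, and $h<2$.

The part of $\Delta$ that lies behind such a facet, as seen from the origin, has volume
\[
\frac{\rho_j}{3}\int_{F_\blambda\cap\Delta}\big(\|\bomega\|^{-3}-1\big).
\]
The integrand decreases with $\|\by\|$, and $F_\blambda\cap\Delta$ is star-shaped about $\by=\bs0$. Its mean over this set is hence at least its mean over the whole disk $\|\by\|\le\eta_\blambda$, and the volume is at least $\phi_j\pi\psi(\rho_j)/3$. These parts have disjoint interiors. They lie outside the slab, since $|z|\ge h-1$ on $\Delta+\blambda$. Thus,
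\begin{equation}\label{eq:budget}
E\ge\langle3\zeta^2m-m^3\rangle+\sum_j\phi_j\psi(\rho_j).
\end{equation}
Combining \eqref{eq:balance} with $7$ times \eqref{eq:budget} yields
\begin{equation}\label{eq:combined}
7E\ge\langle2m+19\zeta^2m-7m^3\rangle-\sum_j\phi_j\,(g-7\psi)(\rho_j).
\end{equation}

The expression being averaged is at least $9.78\zeta^2$. Indeed, for $\zeta\le0.51$ it equals $2\zeta+12\zeta^3\ge2\sqrt{24}\,\zeta^2$, and for $0.51<\zeta\le1$ it exceeds $9.69\zeta^2+0.09$. For the sum, put $x=1-\rho$. If $h/2\le\rho<1$, then $6x+\gamma/\rho\le6-3h/2<15/4$, and
\begin{align*}
(g-7\psi)(\rho)&=2(\gamma-1)x-(18-6x-\gamma/\rho)x^2\\
&\le\tfrac{4}{57}(\gamma-1)^2 .
\end{align*}
Since $E\le\PB(V)$, it follows from \eqref{eq:zeta} and \eqref{eq:combined} that
\begin{equation}\label{eq:contra}
9.78\Big(1-\frac\alpha\pi\Big)-\frac{16}{57}\Big(\frac{3V^2}{4\alpha^2}-1\Big)^2-7\PB(V)\le0 .
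\end{equation}

In the coordinates $(\ln\alpha,\ln V)$, the constraints $\alpha\le\alpha_0$ and $V_0\le V\le2\alpha$ define a triangle. The left-hand side of \eqref{eq:contra} is concave on it, because $e^u$ is convex, $(e^u-1)^2$ is convex for $e^u>1/2$, and $\psi(e^u)$ is convex for $e^u>1/\sqrt3$. At the vertices $(\alpha,V)=(\alpha_0,V_0)$, $(V_0/2,V_0)$, and $(\alpha_0,2\alpha_0)$, it exceeds
\begin{align*}
1.692-0.150-1.529&>0,\\
3.640-1.123-1.529&>0,\\
1.692-1.123-0.251&>0,
\end{align*}
resp. It is therefore positive on the whole triangle, which contradicts \eqref{eq:contra}.
\end{IEEEproof}

By Lemma~\ref{lem:pairs} and \eqref{eq:union}, the functions $E$ and $P$ have the same minimum and the same minimizers when $V\ge V_0$. We may thus work with $P$.

\begin{lemma}\label{lem:tetra}
Let $V_0\le V<4\sqrt2$. An optimal lattice is either BCC with $V<4$, or a lattice $T(p,q)$ in which $\pm(2p,0,0)$, $\pm(0,2p,0)$, and $(\pm p,\pm p,\pm q)$ have half-length at most $1$ and all other nonzero vectors have half-length at least $1$.
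\end{lemma}

\begin{IEEEproof}
A lattice packing of unit balls has $V\ge4\sqrt2$ \cite[Ch.~1]{conway99}, so $P>0$. By Lemma~\ref{lem:pairs}, every vector with $\rho_\blambda\le1$ is a facet vector, and hence one of the seven vectors $\bb_i,\bc_i$ up to sign.

At least six of these seven have $\rho_\blambda\le1$, by the argument that Korkine and Zolotareff \cite{korkine77} used for packings. Otherwise, there is a symmetric $\bH\ne\bs0$ with $\blambda^T\bH\blambda=0$ whenever $\rho_\blambda\le1$. For small $|\epsilon|$, the lattice $(\bI+\epsilon\bH)^{1/2}\Lambda$ has the same $P$ as $\Lambda$. Since $\ln\det(\bI+\epsilon\bH)$ is strictly concave, its cell volume is less than $V$ for one sign of $\epsilon$. Dilating it back to volume $V$ reduces $P$, which is impossible.

Suppose that some $\bb_i$ has half-length above $1$. Then no $\bc_j$ does, and the identity $\sum\|\bb_j\|^2=\sum\|\bc_j\|^2$ shows that the squared half-lengths of the other three $\bb_j$ add up to less than $2$. As $\psi$ is a convex nonincreasing function of $\rho^2$, we get $P\ge3\psi(\sqrt{2/3})>0.28$, which is too large. If we number the vectors so that $\|\bc_1\|\le\|\bc_2\|\le\|\bc_3\|$, only $\bc_3$ can therefore have half-length above $1$.

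Introduce the basis
\[
\be_1=\frac{\bb_0-\bb_3}{2},\qquad\be_2=\frac{\bb_1-\bb_2}{2},\qquad\be_3=\frac{\bc_3}{2}
\]
of $\R^3$, with Gram matrix $\bs G$. Up to sign, the six vectors other than $\bc_3$ are $\be_i\pm\be_j$, $i<j$. Put $k(\rho)\triangleq(1/\rho-\rho)_+$. Let $k_{ij}^\pm$ be its values at the half-lengths of these six vectors, $K$ their sum, and $k_0$ its value for $\bc_3$. Since $\psi'=-3\rho k$, stationarity of $P$ means that $\sum k(\rho_\blambda)\blambda\blambda^T=\mu\bI$, where the sum runs over the seven vectors and $\mu>0$. In the new basis, this reads
\begin{equation}\label{eq:MG}
\bs M\bs G=\mu\bI,
\end{equation}
where $M_{ij}=k_{ij}^+-k_{ij}^-$ for $i\ne j$ and $M_{ii}=\sum_{j\ne i}(k_{ij}^++k_{ij}^-)$, with $4k_0$ added for $i=3$.

We claim that $\bs G$ is diagonal. If not, let $G_{ij}$ be an off-diagonal entry of largest modulus, and let $l$ be the third index. Adding the entries $(i,j)$ and $(j,i)$ of \eqref{eq:MG} gives
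\begin{align}
\frac{|M_{ij}|}{|G_{ij}|}(G_{ii}+G_{jj})&\le M_{ii}+M_{jj}+|M_{il}|+|M_{jl}|\nonumber\\
&\le2K+4k_0.\label{eq:upper}
\end{align}
Let $\rho_\pm\le1$ be the half-lengths of $\be_i\pm\be_j$. Then $G_{ij}=\rho_+^2-\rho_-^2$ and $G_{ii}+G_{jj}=2(\rho_+^2+\rho_-^2)\ge(\rho_++\rho_-)^2$. The left-hand side of \eqref{eq:upper} is hence at least
\[
(\rho_++\rho_-)\Big(1+\frac1{\rho_+\rho_-}\Big)\ge4,
\]
so that $K+2k_0\ge2$.

On the other hand, put $x=(1-\rho)_+$ for each of the seven vectors. By \eqref{eq:short}, $\sum x^2\le P/2.7<0.081$ and $k=2x+x^2/\rho\le2x+x^2/0.7$. Because $\|\bc_1\|\le\|\bc_3\|$, the quantity $K+2k_0$ is at most the sum of the seven values of $k$ with weight $3/2$ for $\bc_1,\bc_3$ and weight $1$ for the others. By the Cauchy--Schwarz inequality,
\[
K+2k_0\le2\sqrt{9.5\cdot0.081}+1.5\cdot0.081/0.7<1.93 .
\]
This contradiction proves the claim. Equivalently,
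\begin{equation}\label{eq:equal}
\|\bb_0\|=\|\bb_3\|,\quad\|\bb_1\|=\|\bb_2\|,\quad\|\bc_1\|=\|\bc_2\|.
\end{equation}

If $k_0>0$, all seven half-lengths are at most $1$. Since $\|\bc_1\|\le\|\bc_2\|$, the same argument proves \eqref{eq:equal} with the indices $2$ and $3$ interchanged. All $\bb_i$ then have equal lengths, and so have all $\bc_i$. The lattice is BCC, and $k_0>0$ means that $V<4$.

If $k_0=0$, put $\kappa(N)\triangleq2/\sqrt N-\sqrt N/2$. The diagonal of \eqref{eq:MG} says that $G_{11}$, $G_{22}$, and $G_{33}$ all solve
\[
\mu/u+2\kappa(\tr\bs G-u)=K,\qquad0<u<\tr\bs G .
\]
The left-hand side is strictly convex in $u$, so two of them coincide. After renumbering and an isometry, $\be_1=(p,p,0)$, $\be_2=(p,-p,0)$, and $\be_3=(0,0,q)$. This is the second alternative of the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Consider a lattice of the second kind in Lemma~\ref{lem:tetra}. Put $\rho=(2p^2+q^2)^{1/2}/2$ and $t=p/\rho$, so that $P=2\psi(p)+4\psi(\rho)$. Along the tetragonal family with fixed $V$, the ratio $t$ increases with $p$, and
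\begin{align}
\frac{dP}{dp}&=-6(1-p^2)+\frac{6(1-\rho^2)(q^2-p^2)}{p\rho}\nonumber\\
&=\frac{6(t-1)}{t}\big[\rho^2(t+2)^2-3t-4\big].\label{eq:factor}
\end{align}
At an optimum, either $t=1$, which is FCC, or the bracket vanishes, which is \eqref{eq:curve}. In the latter case, $p\le1$ is equivalent to $(3t^2-4)(t+1)\le0$, so $t\le2/\sqrt3$.

The function $\ln U$ is strictly concave on $(0,2/\sqrt3]$. Indeed, the only positive term in its second derivative is $3/(t+2)^2$, which is outweighed by $-2/t^2$. Its derivative is positive at $1$ and negative at $1.144$, so $U$ has its maximum at some $t_0\in(1,1.144)$. Since $U(1)<3.89<V_0$, an optimal $T_t$ has $t>1$.

For $1<t<2/\sqrt3$, the lattice $T_t$ has $\sqrt3/2<\rho<p<1<q$. All its other vectors have half-length at least $\min\{q,\sqrt2p\}>1$, so \eqref{eq:factor} is valid nearby. The bracket has the sign of $V-U(t)$. If $1<t\le t_0$, the derivative \eqref{eq:factor} is thus positive immediately to the left of $T_t$, and $T_t$ is not optimal. The remaining candidates are FCC, BCC with $V\le4$, and $T_t$ with $t_0<t<2/\sqrt3$. The last family has exactly one member for each $V\in(4,U(t_0))$ and none for other $V$.

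For $V_0\le V\le4$, we have $0.995<s\le1$. The function $6\psi(2^{-1/6}s)-4\psi(\sqrt3s/2)$ is positive at $s=1$, and its derivative is below $-0.7$ on this interval. Also, $3\psi(s)\le9(1-s)^2\le0.05(1-s)$. Hence $\PB<\PF$, which proves the first case.

For $4<V<U(t_0)$, let $D(V)\triangleq\PF(V)-P(T_t)$. Both lattices are stationary within the tetragonal family, so their derivatives with respect to $V$ can be computed by dilation:
\[
\frac{dP}{dV}=-\frac1V\sum\rho_\blambda(1-\rho_\blambda^2),
\]
with one term for each of the six pairs of vectors. The derivative of $\rho(1-\rho^2)$ with respect to $\psi(\rho)$ is $(3\rho^2-1)/(3-3\rho^2)$, which increases with $\rho$ and thus decreases with $\psi$. Hence $\rho(1-\rho^2)$ is a strictly concave function of $\psi$. At a zero of $D$, the six values of $\psi$ have the same sum for both lattices, and they are all equal only for FCC. Jensen's inequality then gives $D'<0$.

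It follows that $D$ has at most one zero. By Table~\ref{tab:values}, $D>0$ at $t=1.145$ and $D<0$ at $t=1.144$. The zero defines $t_*$, and the other two cases follow.
\end{IEEEproof}

The dual of $T(p,q)$ is an FCC lattice compressed by the factor $p/q$ along one cube axis. In the second case of Theorem~\ref{th:main}, the best way to sample an isotropic process therefore singles out a direction. The theorem also settles the lattice case of \cite[Conj.~2]{bezdek23}, with an explicit constant.

\begin{corollary}\label{cor:soft}
Let $0<\delta\le0.12$. Among all lattice packings of unit balls in $\R^3$, the densest (FCC) packing maximizes the fraction of space covered by the concentric balls of radius $1+\delta$.
\end{corollary}

\begin{IEEEproof}
Such a lattice has $V\ge4\sqrt2$. Shrinking it to $V=4\sqrt2$ is equivalent to enlarging the balls, and does not reduce the covered fraction. With $\omega_0=1+\delta$, this fraction is $(\vol\Delta-W)/V$, and $r/\omega_0\ge2^{5/6}/1.12>1.59>r_*$. The third case of Theorem~\ref{th:main} applies.
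\end{IEEEproof}

\section{A third threshold}

We now return to a general $\omega_0$ and apply \eqref{eq:second} to some classical lattices. The use of symmetry and spherical designs to evaluate a Hessian on the space of lattices follows the work on the Epstein zeta function in \cite{sarnak06,coulangeon06}.

\begin{theorem}\label{th:local}
Let $\Lambda$ have packing radius $\rho$ and covering radius $R$, let $\rho<\omega_0<R$, and put
\begin{equation}\label{eq:third}
\omega_\text{c}\triangleq\rho\sqrt{2d/(d+1)} .
\end{equation}
\begin{enumerate}
\item $D_4$ and $E_8$ are strict local minima of the error variance if $\omega_0<\omega_\text{c}$, and strict local maxima if $\omega_0>\omega_\text{c}$.
\item The Leech lattice is a strict local minimum if $\omega_0<\omega_\text{c}$.
\item The BCC lattice is a strict local minimum if $r/\omega_0<4^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
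We use the following standard properties \cite[Chs.~4, 10, 21]{conway99}. In each of these lattices, facet vectors of equal length form one orbit of the automorphism group. The stabilizer of a facet vector acts irreducibly on its orthogonal complement. It is the octahedral group for $D_4$, the Weyl group of $E_7$ for $E_8$, $\mathrm{Co}_2$ or $\mathrm{Co}_3$ for the Leech lattice, and a dihedral group of order $6$ or $8$ for BCC.

Over each orbit, $\bn\bn^T$ has mean $\bI/d$, so \eqref{eq:first} vanishes. Over $\Gamma_\blambda$, the matrix $\by\by^T$ has mean $\eta_\blambda^2(\bI-\bn\bn^T)/(d-1)$. Thus, \eqref{eq:second} becomes
\begin{equation}\label{eq:isotropic}
W''=\sum_\blambda w_\blambda\Big[\rho_\blambda^2a_\blambda^2+\frac{\eta_\blambda^2}{d-1}\big(a_\blambda^2-2\|\bH\bn\|^2\big)\Big],
\end{equation}
where $w_\blambda$ is $\rho_\blambda/\eta_\blambda$ times the measure of $\Gamma_\blambda$. These weights are constant on orbits, and they are not all zero, since $\rho<\omega_0<R$.

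For $D_4$, $E_8$, and the Leech lattice, each orbit is a spherical $4$-design \cite{coulangeon06}, which means that polynomials of degree at most four have the same mean over it as over the sphere. The means of $a_\blambda^2$ and $\|\bH\bn\|^2$ are hence $2\tr\bH^2/(d(d+2))$ and $\tr\bH^2/d$, and
\begin{equation}\label{eq:scalar}
W''=\frac{2\tr\bH^2}{(d-1)d(d+2)}\sum_\blambda w_\blambda\big[2d\rho_\blambda^2-(d+1)\omega_0^2\big].
\end{equation}
All brackets are positive if $\omega_0<\omega_\text{c}$. For $D_4$ and $E_8$, every facet has $\rho_\blambda=\rho$, so all brackets are negative if $\omega_0>\omega_\text{c}$. This proves the first two statements.

For BCC, take the facet vectors $(\pm1,\pm1,\pm1)$ and the permutations of $(\pm2,0,0)$. The assumptions become $1<\omega_0^2<5/4$. The hexagonal facets have $\eta_1^2\triangleq\omega_0^2-3/4<1/2$, and the square facets have $\eta_2^2\triangleq\omega_0^2-1<1/4$. Let $X$ be the total weight of the hexagons divided by that of the squares. By \eqref{eq:isotropic}, $W''$ is a positive multiple of
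\begin{multline}\label{eq:bcc}
\Big(1-\frac{\eta_2^2}{2}-X\eta_1^2\Big)\sum_iH_{ii}^2\\
+\Big(X\Big(\frac12-\frac{2\eta_1^2}{3}\Big)-\eta_2^2\Big)\sum_{i\ne j}H_{ij}^2 .
\end{multline}
Both coefficients are positive provided that
\begin{equation}\label{eq:X}
3\eta_2^2/\eta_1^2<X<3/2 .
\end{equation}
The edges of $\Omega$ are at squared distance $9/8$ from the origin. If $\omega_0^2\le9/8$, all $\Gamma_\blambda$ are full circles, so $X=2/\sqrt3$, while $3\eta_2^2/\eta_1^2\le1$. Otherwise, put $\tau=(8\omega_0^2-9)^{1/2}\in(0,1)$. The arcs $\Gamma_\blambda$ subtend the total angle $12(\pi/6-\arctan(\tau/\sqrt3))$ in a hexagon and $8(\pi/4-\arctan\tau)$ in a square. Hence
\[
X=\int_\tau^1\frac{3\,du}{3+u^2}\bigg/\int_\tau^1\frac{du}{1+u^2}.
\]
This is a weighted mean of the increasing function $3(1+u^2)/(3+u^2)$, whose values at $\tau$ and $1$ are the two bounds in \eqref{eq:X}.
\end{IEEEproof}

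\begin{example}
The calculations in this section and the previous one can be checked against each other. For FCC with $\omega_0=1$ and $3/4\le\rho^2<1$, the sets $\Gamma_\blambda$ are full circles, and \eqref{eq:isotropic} applies. For a diagonal $\bH$, the mean of $a_\blambda^2$ is $\tr\bH^2/12$, and $W''$ is a positive multiple of $9\rho^2-7$. It changes sign at $\rho^2=7/9$, which is where the curve \eqref{eq:curve} meets FCC at $t=1$.
\end{example}

The radius \eqref{eq:third} is the circumradius of a regular simplex with edge length $2\rho$. For $E_8$, it is the radius of the shallow holes. The lattice thus loses its local optimality exactly when the replicas close these holes, and it does so in all directions at once. The fact that $E_8$ is not a locally optimal covering \cite{schurmann05} is thereby accompanied by a whole interval of rates at which every sufficiently small change of shape improves it for sampling.

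\section{Numerical results}

\begin{table}
\centering
\caption{The function $P$ near the crossover, for $\omega_0=1$. The smallest value in each row is the minimum of $2\sigmae^2/\sigma^2$ over all lattices.}
\label{tab:values}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccc|ccc}
\hline
$t$ & $r$ & $q/p$ & BCC & $T_t$ & FCC\\
\hline\hline
$2/\sqrt3$ & $1.58740$ & $1$ & $\mathbf{0.205771}$ & $\mathbf{0.205771}$ & $0.206464$\\
$1.150$ & $1.58822$ & $1.0122$ & $0.204441$ & $\mathbf{0.204430}$ & $0.204770$\\
$1.145$ & $1.58897$ & $1.0252$ & $0.203211$ & $\mathbf{0.203171}$ & $0.203206$\\
$1.144$ & $1.58911$ & $1.0278$ & $0.202987$ & $0.202939$ & $\mathbf{0.202922}$\\
\hline
\end{tabular}
\end{table}

\begin{table}
\centering
\caption{The third threshold on $r/\omega_0$, between the covering and packing thresholds of each lattice.}
\label{tab:thresholds}
\begin{tabular}{c|cccc}
\hline
$\Lambda$ & $d$ & $r/R$ & $r/\omega_\text{c}$ & $r/\rho$\\
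\hline\hline
$D_4$ & $4$ & $1.189$ & $2^{-3/4}\sqrt5=1.330$ & $1.682$\\
$E_8$ & $8$ & $1$ & $3/\sqrt8=1.061$ & $1.414$\\
Leech & $24$ & $0.707$ & $5/\sqrt{48}=0.722$ & $1$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:values} was obtained from the closed forms \eqref{eq:curve}, \eqref{eq:U}, \eqref{eq:PB}, \eqref{eq:PF}, and $P(T_t)=2\psi(p)+4\psi(\rho)$. At these rates, no Voronoi edge of BCC or FCC meets $\Delta$, so $P=2\sigmae^2/\sigma^2$ for them too. The optimal lattice departs from cubic shape by up to almost $3\%$. Its gain over the better cubic lattice is only about $0.02\%$ near the crossover, so the two cubic lattices remain adequate in practice in the range of Theorem~\ref{th:main}.

Table~\ref{tab:thresholds} lists the rates given by \eqref{eq:third}. In particular, $E_8$ is a locally worst lattice for $1<r/\omega_0<3/\sqrt8$. This is compatible with its good performance in \cite{agrell18}, where it was compared with two distant lattices. For the Leech lattice, $r/\omega_\text{c}$ is only the limit of our proof. Below it, the two types of facets enter \eqref{eq:scalar} with opposite signs, and we have not determined the sign of their sum.

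\section{Conclusions}

Sphere packing and sphere covering do not account for all optimal sampling lattices. In three dimensions and for $1.58\le r/\omega_0<2^{5/6}$, the optimum passes from one cubic lattice to the other by a jump, followed by a continuous tetragonal deformation. In dimensions four and eight, the densest lattices turn into local maxima of the error at a rate given in closed form. Two questions remain open: whether the BCC frequency lattice, which is locally optimal for $2^{5/3}/\sqrt5<r/\omega_0<1.58$, is globally optimal there, and whether the Leech lattice stays locally optimal down to its covering threshold.

\end{document}
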